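# The Query Complexity of Distributionally Robust Optimization with Non-Smooth Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many queries to individual losses are needed to find a nearly $\epsilon$-stationary point of a distributionally robust objective. The objective is built from $n$ Lipschitz, weakly convex losses, and the dimension is unrestricted. Normalize the Lipschitz constant, the weak convexity modulus and the initial gap to one, and let $\epsilon$ be small. For the maximal loss, the complexity is $\epsilon^{-4}+n\epsilon^{-8/3}$. The second term becomes

- $n\min\{\epsilon^{-8/3},\sqrt\theta\,\epsilon^{-3}\}$ for a $\chi^2$ ball whose squared Euclidean radius $\theta$ is at least a large constant times $\epsilon^2$;
- $n\min\{\epsilon^{-8/3},\lambda^{-1/2}\epsilon^{-2}\}$ for a Euclidean penalty whose weight $\lambda$ is at most a small constant;
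- $n+n\min\{\epsilon^{-8/3},\lambda^{-2/3}\epsilon^{-4/3},\lambda^{-1}\epsilon^{-1}\}$ for a KL penalty of any weight $\lambda>0$.

The lower bounds hold for all randomized algorithms. Their main ingredient is a hard instance in which a front must be pushed along a chain whose links are hidden in random losses.

## 1 Introduction

This paper studies the inherent cost of the min-max problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \sum_{i=1}^n y_if_i(x)-r(y),\tag{1}$$

where $\mathcal Y$ is the probability simplex and the losses $f_i$ may be non-convex and non-smooth. Liu, Rafique, Lin and Yang [11] use this distributionally robust optimization (DRO) problem to illustrate their $O(\epsilon^{-6})$ stagewise method. They name three choices of $r$: the $\chi^2$ constraint of [13], a Euclidean penalty, and the KL penalty used in their experiments. For strongly convex $r$, their long paper [15] gives $\tilde O(n\epsilon^{-2}+\epsilon^{-4})$, with constants that depend on $r$ and on the second moments of the sampled gradients.

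Much is known when the losses are convex. Ball-oracle acceleration reaches objective error $\delta$ with $\tilde O(n\delta^{-2/3}+\delta^{-2})$ queries [5, 2, 4], and this is optimal for the maximal loss [5]. Sampling and variance reduction methods for particular uncertainty sets appear in [9, 12].

For weakly convex losses, the subgradient method [6] solves (1) with $O(n\epsilon^{-4})$ queries. Running [4] inside a proximal point loop routinely improves this to $\tilde O(n\epsilon^{-8/3}+\epsilon^{-4})$. Li and Pan [10] proved that $\epsilon^{-4}$ is necessary even for one loss. Other recent lower bounds for non-convex min-max problems [14, 17, 19] concern general smooth couplings. None of these lower bounds shows how many passes over the data (1) requires, and an algorithm might hope to reuse the dual weights of one proximal stage in many later stages.

We therefore ask *how the cost of (1) depends jointly on $n$, $\epsilon$ and the strength of the regularizer.* We answer this for all three choices of $r$, in the parameter ranges of Theorems 1 and 2.

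- We prove lower bounds against randomized algorithms when the initial gap is at most $G^2/\rho$, where $G$ and $\rho$ are the Lipschitz and weak convexity constants. In particular, the maximal loss needs $\Omega(n\epsilon^{-8/3})$ queries. The lower bounds are our main contribution.
- We match these bounds up to logarithmic factors with a stagewise method. For a fixed small penalty weight, the term $n\epsilon^{-2}$ is optimal with the Euclidean penalty, while the optimal term with the KL penalty is $n\epsilon^{-1}$.

## 2 Preliminaries

Norms are Euclidean unless marked otherwise, and $\partial$ is the Fréchet subdifferential. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_k$ for the vector with $k$ ones followed by $n-k$ zeros, where $n\ge2$. Set

$$H(v)=\max_{y\in\mathcal Y}\{\langle y,v\rangle-r(y)\},\qquad \psi(x)=H(f_1(x),\dots,f_n(x))\quad(x\in\mathcal X),$$

and $\psi=+\infty$ outside $\mathcal X$.

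**Assumption 1.** *(1) $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and contains $0$. (2) Each $f_i:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz, and $f_i+\frac\rho2\|\cdot\|^2$ is convex. (3) $\psi(0)-\inf\psi\le\Delta$. (4) A query $(i,x)$ with $x\in\mathcal X$ returns $f_i(x)$ and a subgradient $f_i'(x)\in\partial f_i(x)$.*

A *pass* queries all $n$ losses at one point. We use the dimensionless quantities

$$S=\frac{\rho\Delta}{\epsilon^2},\qquad q=\frac G\epsilon,\qquad \kappa=\frac{G\epsilon}{\rho\lambda}.$$

The table defines the three regularizers, with $\theta,\lambda>0$, and a number $P$ for each. This number will be the amortized number of passes per proximal stage.

| Case | $r(y)$ | $P$ |
|---|---|---|
| (Ball) | indicator of $\lVert y-\mathbf 1/n\rVert^2\le\theta$ | $\min\{q^{2/3},\ q\sqrt\theta\}$ |
| (Euc) | $\frac\lambda2\lVert y-\mathbf 1/n\rVert^2$ | $\min\{q^{2/3},\ G/\sqrt{\lambda\rho}\}$ |
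| (KL) | $\lambda\sum_i y_i\log(ny_i)$ | $\min\{q^{2/3},\ \kappa^{2/3},\ \kappa\}$ |

Case (Ball) with $\theta=1$ is the maximal loss. In every case $H$ is convex, symmetric and non-decreasing, with $H(0)=0$ and $H(v+t\mathbf 1)=H(v)+t$. Consequently $H$ is $1$-Lipschitz for $\|\cdot\|_\infty$, and $\psi$ is $\rho$-weakly convex.

We measure stationarity as in [6, 11]. Let $x^+$ minimize the $\rho$-strongly convex function $\psi+\rho\|\cdot-x\|^2$. The Moreau envelope with parameter $\gamma=1/(2\rho)$ satisfies

$$\nabla\psi_\gamma(x)=2\rho(x-x^+)\in\partial\psi(x^+).$$

A point $x\in\mathcal X$ is *nearly $\epsilon$-stationary* if $\|\nabla\psi_\gamma(x)\|\le\epsilon$.

Let $N_*$ be the smallest query budget with which a randomized algorithm finds such a point with probability at least $2/3$ on every instance satisfying Assumption 1, in every dimension. The algorithm knows $\mathcal X$, $r$ and all parameters. The notation $\tilde O$ hides powers of $\log(nq)$.

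## 3 A Stagewise Method and Its Optimality

Algorithm 1 follows the proximal scheme of [7, 11], with each stage confined to a small ball. Each subproblem is an instance of (1) with convex losses. The solvers for it are given in Appendix B.

> **Algorithm 1: Stagewise method with a trust region**
>
> Set $x_0=0$, $R=\epsilon/(2\rho)$, $\delta=\rho R^2/16$ and $K=\lceil\Delta/\delta\rceil$.
>
> For $k=0,\dots,K-1$:
> 1. Let $F_k=\psi+\rho\|\cdot-x_k\|^2$ and $\mathcal X_k=\{x\in\mathcal X:\|x-x_k\|\le R\}$.
> 2. Find $x_{k+1}\in\mathcal X_k$ with $\mathbb E F_k(x_{k+1})\le\min_{\mathcal X_k}F_k+\delta$, conditionally on the past.
>
> Output a uniformly random one of $x_0,\dots,x_{K-1}$.

**Theorem 1 (lower bound).** *There is an absolute constant $C$ with the following property. Suppose that $\Delta\le G^2/\rho$ and $S\ge C$. In cases (Ball) and (Euc), suppose also that $P\ge C$. Then*

$$N_*=\Omega\big(n+Sq^2+nSP\big)$$

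*in cases (Ball) and (Euc). In case (KL) the same bound holds with $P/\log n$ in place of $P$. These bounds remain valid if a query returns the whole set $\partial f_i(x)$.*

**Theorem 2 (upper bound).** *Suppose that $S\ge1$ and $q\ge2$. In cases (Ball) and (Euc), suppose also that $P\ge1$. Then Algorithm 1 can be implemented so as to give*

$$N_*=\tilde O\big(n+Sq^2+nSP\big).$$

For example, when $\Delta\le G^2/\rho$ and $\epsilon$ is small, the maximal loss has complexity

$$\tilde\Theta\left(\frac{\rho\Delta G^2}{\epsilon^4}+\frac{n\rho\Delta G^{2/3}}{\epsilon^{8/3}}\right).$$

The average loss has complexity $\Theta(Sq^2)$ in this range [6, 10]. So the maximal loss is as cheap as the average loss exactly when $n\lesssim q^{4/3}$, up to logarithmic factors.

## 4 The Hard Instance

The difficulty in concatenating $S$ convex hard instances is that they all share one probability vector $y$. If many copies are active at once, each receives little weight, and unwanted stationary points can appear. We use instead one long chain whose coordinates are forced to form a single decreasing front. A steep front concentrates excess loss on a few examples, so smoothing it lowers the objective. A gentle front is driven forward by a non-convex potential.

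Three ingredients are borrowed. Chains with a separable non-convex potential appear in [3]. Assigning links to random losses comes from the convex lower bound of [5]. Random rotations are used as in [16, 3].

The regularizer enters only through

$$H_k(u)=H\big(\tfrac uk\mathbf 1_k\big),$$

the robust value of a total excess $u$ spread evenly over $k$ losses.

**Proposition 3.** *Let $H$ have the properties listed in Section 2, and let $\Delta\le G^2/\rho$. Let $T\ge1$ be an integer, put $L=2^{10}T$, and assume $n\ge2L$. Suppose that $u,\Gamma>0$ satisfy*

$$2^{25}\epsilon^2/\rho\le\Gamma\le2^{-16}\Delta,\qquad u\sqrt T\le2^{-11}q\Gamma,\tag{2}$$

$$H_T(u/8)\ge2\Gamma,\qquad H_L(u)\le\Gamma.\tag{3}$$

*Then $N_*=\Omega(nT\Delta/\Gamma)$, even if $\mathcal X$ is a ball and queries return whole subdifferentials.*

To define the instance, put

$$\sigma=\frac{\Gamma}{6\epsilon\sqrt L},\qquad \nu=\frac{8\Gamma}{\sigma T},\qquad M=\Big\lfloor\frac{T\Delta}{16\Gamma}\Big\rfloor\ge4L,\qquad \zeta=\min\Big\{\frac\sigma8,\frac{\epsilon^2}{8\rho G\sqrt M}\Big\}.$$

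For $z\in\mathbb R^M$ we use the convention $z_j=\sigma$ for $j\le0$. The set of fronts is

$$\mathcal K=\{z:\sigma\ge z_1\ge\dots\ge z_M\ge0\}.$$

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[\frac14,\frac34]$, equal to $0$ outside $[\frac18,\frac78]$, and affine on the two remaining intervals.

Draw indices $\pi(1),\dots,\pi(M)$ in order. Each is uniform among the elements of $\{1,\dots,n\}$ that differ from its $T-1$ immediate predecessors. Define

$$V(z)=-\nu\sum_{j=1}^M\int_0^{z_j}\chi(t/\sigma)\,dt,\qquad p_i(z)=\frac u\sigma\max_{j:\,\pi(j)=i}(z_{j-1}-z_j-2\zeta)_+,$$

where an empty maximum is zero, and

$$g_i(z)=V(z)+\frac G2\operatorname{Dist}\big(z,\mathcal K+[-\zeta,\zeta]^M\big)+p_i(z).\tag{4}$$

We call the $j$-th term in the definition of $p$ *link* $j$.

Let $A\in\mathbb R^{d\times M}$ have uniformly random orthonormal columns $a_1,\dots,a_M$, independent of $\pi$. The starting front is $z^0_j=\sigma(1-j/L)_+$. The instance is

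$$f_i(x)=g_i(z(x)),\qquad z(x)=z^0+A^\top x,\qquad\mathcal X=\{x:\|x\|\le2\sigma\sqrt M\}.$$

Appendix A proves Proposition 3 and deduces Theorem 1.

## 5 Conclusion

We have found the query complexity of (1), up to logarithmic factors, for the three regularizers named in [11] and the parameter ranges of Theorem 1. We have not determined it for $\Delta\gg G^2/\rho$, for balls with $\theta\ll\epsilon^2/G^2$, or for Euclidean penalties with $\lambda\gg G^2/\rho$.

## A Proof of the Lower Bound

### A.1 Two elementary facts

For $v\ge0$, $s>0$ and an integer $1\le k\le n$,

$$\begin{aligned}\text{some $k$ entries of $v$ sum to at least $s$}&\ \Longrightarrow\ H(v)\ge H_k(s),\\ \|v\|_\infty\le s/k\ \text{ and }\ \|v\|_1\le s&\ \Longrightarrow\ H(v)\le H_k(s).\end{aligned}\tag{5}$$

For the first line, set the other entries to zero and average over permutations of the $k$ entries. Neither operation increases $H$. For the second, the extreme points of the given polytope have at most $k$ nonzero entries, each equal to $s/k$.

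**Lemma 4.** *If two closed $\rho$-weakly convex functions have the same domain and differ there by at most $\epsilon^2/(8\rho)$, then the gradients of their Moreau envelopes differ by at most $\epsilon$ in norm.*

*Proof.* Let $x'$ and $x''$ be the two proximal points of $x$. Adding the two strong convexity inequalities gives $\rho\|x'-x''\|^2\le\epsilon^2/(4\rho)$. Hence $2\rho\|x'-x''\|\le\epsilon$. ∎

### A.2 Proof of Proposition 3

**Step 1: the instance satisfies Assumption 1.** The definitions and (2) give

$$\frac\nu\sigma=\frac{288\cdot2^{10}\epsilon^2}{\Gamma}\le\frac\rho{100},\qquad M\nu\sigma\le\frac\Delta2,\qquad\frac u\sigma\le\frac G{10},\qquad q^2\ge S\ge2^{41}.$$

The gradient of $V$ is Lipschitz with constant $8\nu/\sigma\le\rho$. Also

$$\|\nabla V\|^2\le M\nu^2\le\rho\Delta/200\le(G/10)^2.$$

Each $p_i$ is convex and $G/5$-Lipschitz, and the distance term is convex and $G/2$-Lipschitz. So each $f_i$ is $G$-Lipschitz and $\rho$-weakly convex.

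The entries of $p(z^0)$ are at most $u/L$ and sum to at most $u$. Since $z^0\in\mathcal K$ and $V\le0$, (3) and (5) give $\psi(0)\le\Gamma\le\Delta/2$. Finally, $\psi\ge\inf V\ge-\Delta/2$.

**Step 2: an unfinished front has a descent direction.** Let $\psi^\circ$ and $p^\circ$ be defined like $\psi$ and $p$, but with $\zeta=0$. On $\mathcal X$ we have $\psi^\circ(x)=\Psi(z(x))$, where

$$\Psi=V+\tfrac G2\operatorname{Dist}(\cdot,\mathcal K)+W,\qquad W(z)=H(p^\circ(z)).$$

The function $W$ is non-negative, convex and $G/5$-Lipschitz.

**Lemma 5.** *If $x\in\mathcal X$ and $\min_jz_j(x)\le\sigma/4$, then every element of $\partial\psi^\circ(x)$ has norm at least $3\epsilon$.*

*Proof.* It suffices to find a nonzero feasible direction $e$ along which the directional derivative is at most $-3\epsilon\|e\|$. Write $z=z(x)$.

Suppose first that $z\notin\mathcal K$. Let $z'$ be its projection onto $\mathcal K$ and take $e=A(z'-z)$. Since $z^0\in\mathcal K$, we have $\|z'-z^0\|\le\|z-z^0\|$, so $x+e\in\mathcal X$. Along $e$ the objective decreases at rate at least $G/2-G/10-G/5=G/5\ge3\epsilon$.

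Now suppose that $z\in\mathcal K$, so that $z_M\le\sigma/4$. Shift and smooth the front by setting

$$z'_j=\frac1L\sum_{s=T}^{T+L-1}z_{j-s}.$$

Then $z'\in\mathcal K$ and $z'_j\ge z_{j-T}\ge z_j$. Since $\sum_{j=1}^M(z_{j-s}-z_j)\le s\sigma$,

$$\|z'-z\|^2\le\sigma\|z'-z\|_1\le2L\sigma^2.$$

The differences $z'_{j-1}-z'_j=(z_{j-T-L}-z_{j-T})/L$ are at most $\sigma/L$ and sum to at most $\sigma$. So (5) and (3) give $W(z')\le\Gamma$. We claim that

$$W(z)+\langle-\nabla V(z),z'-z\rangle\ge2\Gamma.\tag{6}$$

Both terms are non-negative, so it is enough to bound one of them.

*Steep front.* Suppose $z_{j-T}-z_j\ge\sigma/8$ for some $j\le M$. This drop is carried by at most $T$ consecutive links, which belong to distinct losses. Hence some $T$ entries of $p^\circ(z)$ sum to at least $u/8$. By (5) and (3), $W(z)\ge2\Gamma$.

*Gentle front.* Suppose $z_{j-T}-z_j<\sigma/8$ for all $j\le M$. Fix a level $t\in(3\sigma/8,3\sigma/4)$. Since $z_{M-T}<3\sigma/8$, the first index $j_0$ with $z_{j_0}<t$ is at most $M-T$. Each of the $T$ indices $j=j_0,\dots,j_0+T-1$ satisfies $z_j<t\le z_{j-T}$. For these indices $\sigma/4<z_j<3\sigma/4$, so $\chi(z_j/\sigma)=1$. Integrating over $t$ yields

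$$\langle-\nabla V(z),z'-z\rangle\ge\nu\sum_{j=1}^M\chi(z_j/\sigma)(z_{j-T}-z_j)\ge\nu T\cdot\frac{3\sigma}8=3\Gamma.$$

This proves (6). The distance term vanishes on the segment $[z,z']$, and $W$ is convex. The directional derivative of $\Psi$ along $z'-z$ is therefore at most

$$W(z')-W(z)+\langle\nabla V(z),z'-z\rangle\le-\Gamma.$$

If $x$ is interior to $\mathcal X$, take $e=A(z'-z)$. Otherwise let $x_\perp=x-AA^\top x$. We have $\|A^\top x\|=\|z-z^0\|\le\sigma\sqrt M=\|x\|/2$, so $\|x_\perp\|>\|A^\top x\|$. Then

$$e=A(z'-z)-\|z'-z\|\,x_\perp/\|x_\perp\|$$

satisfies $\langle x,e\rangle<0$ and is feasible. In both cases $A^\top e=z'-z$ and $\|e\|\le2\sigma\sqrt L=\Gamma/(3\epsilon)$, as required. ∎

**Step 3: a nearly stationary point must reach the end of the chain.** We show that

$$|z_j(x)|<\zeta\ \text{ for all }j>M-L\quad\Longrightarrow\quad\|\nabla\psi_\gamma(x)\|>\epsilon.\tag{7}$$

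On $\mathcal X$ we have $|\psi-\psi^\circ|\le G\zeta\sqrt M\le\epsilon^2/(8\rho)$. If (7) failed at $x$, Lemma 4 would give $\|\nabla\psi^\circ_\gamma(x)\|\le2\epsilon$. The proximal point $x^+$ for $\psi^\circ$ would then lie within $\epsilon/\rho$ of $x$ and have a subgradient of norm at most $2\epsilon$. One of the last $L$ coordinates of $z(x^+)$ would be at most $\zeta+\epsilon/(\rho\sqrt L)\le\sigma/4$. This contradicts Lemma 5.

**Step 4: each link costs $\Omega(n)$ queries.** Let $g_i^{(k)}$ be given by (4) for the chain truncated to its first $k$ coordinates, with the same $\sigma,\nu,u,\zeta$. It depends only on $z_1,\dots,z_k$ and $\pi(1),\dots,\pi(k)$. If $|z_j|<\zeta$ for all $j>k$, then in a neighborhood of $z$,

$$g_i=g_i^{(k)}\ \text{ for }i\ne\pi(k+1),\qquad g_i=g_i^{(k+1)}\ \text{ for }i=\pi(k+1).\tag{8}$$

Indeed, the terms of $V$ with $j>k$ vanish, as do the links with $j>k+1$. The squared distance in (4) equals $\min_{w\in\mathcal K}\sum_j(|z_j-w_j|-\zeta)_+^2$. Setting the tail of $w$ to zero keeps $w$ in $\mathcal K$ and removes the tail terms.

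Put $J=M-2L\ge M/2$, and consider an algorithm that makes $N\le nJ/32$ queries. Run it against a simulated oracle with a counter $k$, initially $L$. On a query $(i,x)$, the oracle first increments $k$ if $i=\pi(k+1)$. It then returns the value and subdifferential of $g_i^{(k)}(z(\cdot))$ at $x$. The simulation stops if $k$ reaches $M-L$.

Fix the algorithm's seed, $A$ and $\pi(1),\dots,\pi(k)$. This determines the sequence of indices queried while the counter stays at $k$. The index $\pi(k+1)$ is still uniform on at least $n/2$ values. So the probability that the counter reaches $k$ and then leaves it within $n/16$ queries is at most $1/8$. To reach $M-L$ within $N$ queries, this must happen for at least $J/2$ of the $J$ counter values. By Markov's inequality, the counter reaches $M-L$ with probability at most $1/4$.

Next fix the seed and $\pi$. The event that the counter equals $k$ after $t$ queries depends only on $a_1,\dots,a_k$. On that event, so does the next query point or output $x$. Conditionally on these columns, each $a_j$ with $j>k$ is a uniform unit vector in their orthogonal complement. Chebyshev's inequality gives

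$$\Pr\big[|\langle a_j,x\rangle|\ge\zeta\big]\le\frac{4\sigma^2M}{(d-M)\zeta^2}.$$

Choose $d$ so large that the union of these at most $(N+1)M$ events has probability at most $1/12$.

For $j>L$ we have $z_j(x)=\langle a_j,x\rangle$. Outside the two exceptional events, (8) shows by induction that the real and simulated runs coincide, and the output satisfies the hypothesis of (7). The algorithm thus succeeds with probability at most $1/3$ on average, and hence on some fixed instance. Since $nJ/32=\Omega(nT\Delta/\Gamma)$, the proposition follows. ∎

### A.3 Proof of Theorem 1

**The term $Sq^2$.** We use [10, Theorem 3.1]. It concerns one $G$-Lipschitz, $\rho$-weakly convex function on $\mathbb R^d$ with initial gap at most $\Delta$, in unrestricted dimension. Suppose $\epsilon\le\min\{G,\sqrt{\rho\Delta}\}/512$ and $\Delta\le(G^2/\rho)e^{q^2/200}$. Then randomized algorithms that receive values and whole subdifferentials need $\Omega(Sq^2)$ queries to find a nearly $\epsilon$-stationary point with probability $2/3$. Taking all losses equal gives $N_*=\Omega(Sq^2)$.

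**The term $n$.** In cases (Ball) and (Euc), this term is dominated by $nSP$. In case (KL), take $\mathcal X=\mathbb R$, a uniform index $i_*$ and a uniform sign $s$. Let

$$f_{i_*}(x)=\Lambda+\max\{-\Delta,4\epsilon sx\},$$

and let all other losses be zero. Assumption 1 holds.

As $\Lambda\to\infty$, the function $\psi-\Lambda+\lambda\log n$ converges uniformly to $\max\{-\Delta,4\epsilon sx\}$. The envelope gradient of this limit has norm $4\epsilon$ wherever $sx\ge0$. By Lemma 4, for large $\Lambda$ a successful output must have $sx<0$. The sign $s$ is not revealed until $i_*$ is queried, so $N$ queries succeed with probability at most $1/2+N/n$. Hence $N_*\ge n/6$.

**The term $nSP$.** We may assume $nP\ge q^2$, since otherwise $Sq^2$ dominates. Then $n\ge q^{4/3}$. We take $C\ge2^{41}$, so $q\ge2^{20}$. Every $T$ chosen below is at most $q^{2/3}$, and hence $2L\le q^{4/3}\le n$. Write $\Gamma_0=2^{25}\epsilon^2/\rho$, and note that $\Gamma_0\le2^{-16}\Delta$.

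For $t\in[0,1]$, the vector $y^{k,t}=(1-t)\mathbf 1/n+t\mathbf 1_k/k$ lies in $\mathcal Y$. It puts mass at least $t$ on the first $k$ entries, and $\|y^{k,t}-\mathbf 1/n\|^2\le t^2/k$.

*Case (Ball).* Let $\beta_k=\min\{1/k,\sqrt{\theta/k}\}$. The choice $t=\min\{1,\sqrt{\theta k}\}$ gives $H_k(u)\ge\beta_ku$.

A feasible $y$ puts mass at most $\min\{1,k/n+\sqrt{\theta k}\}$ on $k$ entries. From $nP\ge q^2$ we get $\theta n^2\ge q^2\ge L$, so $L/n\le\sqrt{\theta L}$. Thus $H_L(u)\le2\beta_Lu\le\beta_Tu/16$.

Choose $\Gamma=\Gamma_0$, $T=\lfloor2^{-15}P\rfloor$ and $u=16\Gamma/\beta_T$. Then (3) holds, and

$$u\sqrt T=16\Gamma\max\{T^{3/2},T/\sqrt\theta\}\le2^{-11}q\Gamma.$$

Proposition 3 gives $\Omega(nSP)$.

*Case (Euc).* Let $\varphi(u)=\min\{u,u^2/\lambda\}$. The choice $t=\min\{1,u/\lambda\}$ gives $H_k(u)\ge\varphi(u)/(2k)$. In the other direction, $H_k(u)\le u/k$, and maximizing over all $y\in\mathbb R^n$ gives $H_k(u)\le u/n+u^2/(2\lambda k)$. So $H_k(u)\le u/n+\varphi(u)/k$.

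Choose $\Gamma=\Gamma_0$, $T=\lfloor2^{-15}P\rfloor$ and $u=\max\{256\Gamma T,16\sqrt{\lambda\Gamma T}\}$, so that $\varphi(u)=256\Gamma T$. Using $\Gamma\ge\epsilon^2/\rho$, we get

$$u\sqrt T=\max\{256\Gamma T^{3/2},16T\sqrt{\lambda\Gamma}\}\le2^{-11}q\Gamma.$$

Moreover $H_T(u/8)\ge\varphi(u)/(128T)=2\Gamma$. Since $n\ge q$, we also have $H_L(u)\le u/n+\Gamma/4\le\Gamma$. Proposition 3 gives $\Omega(nSP)$.

*Case (KL).* Let $\bar\lambda=\lambda\log n$. The formula $H_k(u)=\lambda\log\big(1+\frac kn(e^{u/(k\lambda)}-1)\big)$ gives

$$\frac uk-\bar\lambda\le H_k(u)\le\min\Big\{\frac uk,\ \frac un e^{u/(k\lambda)}\Big\}.$$

Choose

$$\Gamma=\max\Big\{\Gamma_0,\frac{2^{16}\bar\lambda}q\Big\},\qquad T=\Big\lfloor\big(2^{-16}q\min\{1,\Gamma/\bar\lambda\}\big)^{2/3}\Big\rfloor\ge1,\qquad u=8T(2\Gamma+\bar\lambda).$$

Then $H_T(u/8)\ge2\Gamma$. Since $u\le24T\max\{\Gamma,\bar\lambda\}$, we have $u\sqrt T\le2^{-11}q\Gamma$. If $\bar\lambda\le\Gamma$, then $H_L(u)\le u/L\le\Gamma$. Otherwise $u/(L\lambda)\le\frac14\log n$, and so $H_L(u)\le un^{-3/4}\le u/q\le\Gamma$.

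There are now three possibilities.

- If $\Gamma=\Gamma_0$, Proposition 3 gives $\Omega\big(nS\min\{q,\kappa/\log n\}^{2/3}\big)$.
- If $\Gamma_0<\Gamma\le2^{-16}\Delta$, it gives $\Omega(n\Delta q/\bar\lambda)=\Omega(nS\kappa/\log n)$.
- If $\Gamma>2^{-16}\Delta$, then $S\kappa/\log n<2^{32}$, and the bound $N_*\ge n/6$ suffices.

In each case $N_*=\Omega(nSP/\log n)$. ∎

## B Proof of the Upper Bound

### B.1 The outer loop

Suppose $x_k$ is not nearly $\epsilon$-stationary, so that $\ell=\|x_k-x_k^+\|>R$. Strong convexity gives $F_k(x_k^+)\le\psi(x_k)-\rho\ell^2/2$. Moving a distance $R$ from $x_k$ toward $x_k^+$ shows that

$$\min_{\mathcal X_k}F_k\le\psi(x_k)-\rho R^2/2=\psi(x_k)-8\delta.$$

In all cases $\min_{\mathcal X_k}F_k\le\psi(x_k)$. Therefore

$$\mathbb E\psi(x_{k+1})\le\mathbb E\psi(x_k)+\delta-8\delta\Pr[x_k\text{ is not nearly $\epsilon$-stationary}].$$

Summing over $k$, the output fails with probability at most $(\Delta+K\delta)/(8K\delta)\le1/4$. Stopping at twelve times a bound on the expected query count adds at most $1/12$. It remains to bound the expected cost of the $K=O(S)$ stages.

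### B.2 The convex subproblems

Fix a stage, and write $F=F_k$ and $\mathcal Z=\mathcal X_k$. On $\mathcal Z$ we have $F=H(h_1,\dots,h_n)$ with convex losses $h_i=f_i+\rho\|\cdot-x_k\|^2$. Their subgradients on $\mathcal Z$ have norm at most $\bar G=2G$, and $\mathcal Z$ has diameter at most $D=2R$. Put $Q=\bar GD/\delta=128q$.

One pass evaluates $F$ exactly, and every point of $\mathcal Z$ has error at most $\bar GD$. By Markov's inequality and by keeping the best of several runs, guarantees in expectation, with probability $1/2$, and with probability $1-Q^{-2}$ are interchangeable at logarithmic cost. The solvers below work for any smaller value of $\delta$, so it also suffices to reach error $O(\delta\log Q)$.

We use two published results for convex problems with these Lipschitz and diameter bounds.

**Fact A** ([4, Section 4.3]). *If $r(y)=\sum_i\phi(y_i)$ for a convex $\phi:\mathbb R_+\to\mathbb R$, then a $\delta$-minimizer of $F$ can be found with probability at least $1/2$ using $\tilde O(nQ^{2/3}+Q^2)$ expected queries.*

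**Fact B** ([2], in the form given by [4, Proposition 1]). *Let $0<b\le D$. Suppose that for all $c\in\mathcal Z$ and $\mu,\omega>0$, the function $F+\frac\mu2\|\cdot-c\|^2$ can be minimized over $\{x\in\mathcal Z:\|x-c\|\le b\}$ to expected error $\omega$ with $O(n+\bar G^2/(\mu\omega))$ expected queries. Then a $\delta$-minimizer of $F$ can be found with probability at least $1/2$ using $n(D/b)^{2/3}+Q^2$ expected queries, up to factors polylogarithmic in $QD/b$.*

### B.3 The Euclidean penalty

**Lemma 6.** *In case (Euc), expected error $8\delta$ can be reached with*

$$O\Big(\big(n+n\bar GD/\sqrt{\lambda\delta}+Q^2\big)\log Q\Big)$$

*queries.*

The method couples each iterate to an anchor, as in accelerated variance reduction [1, 18]. Only the dual weights are variance-reduced, so the losses need not be smooth.

*Proof.* We use the scalar dual form employed in [4]. For $w=(x,\eta)$ and $y\in\mathbb R^n_+$, let

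$$\mathcal L(w,y)=\bar G\eta+\sum_iy_i(h_i(x)-\bar G\eta)-\frac\lambda2\|y\|^2,\qquad\Phi(w)=\max_{y\ge0}\mathcal L(w,y).$$

The function $\Phi$ is convex, and the maximizer is $y_i(w)=(h_i(x)-\bar G\eta)_+/\lambda$. Strong concavity gives

$$\mathcal L(w,y)\le\Phi(w)-\tfrac\lambda2\|y-y(w)\|^2\qquad(y\ge0).\tag{9}$$

By Lagrange duality, $F(x)=\min_\eta\Phi(x,\eta)+\lambda/(2n)$. The minimizer $\eta(x)$ is the unique solution of $\sum_iy_i(x,\eta)=1$. Monotonicity of this equation shows that $\eta(\cdot)$ is $1$-Lipschitz. Thus

$$\mathcal D=\mathcal Z\times[\eta(x_k)-D,\eta(x_k)+D]$$

contains every point $(x,\eta(x))$ with $x\in\mathcal Z$. Its squared diameter is at most $5D^2$. Set

$$J=4+\Big\lceil\frac{4\bar GD}{\sqrt{\lambda\delta}}\Big\rceil,\qquad m=\max\Big\{n,\Big\lceil\frac{Q^2}J\Big\rceil\Big\},\qquad\alpha=\frac2J,\qquad\tau=\frac{D^2}{\delta mJ}.$$

> **Algorithm 2: Anchored subgradient method**
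>
> Start from an anchor $\tilde w=(\tilde x,\eta(\tilde x))$ with weights $\tilde y=y(\tilde w)\in\mathcal Y$, and set $v=\tilde w$. Run $J$ epochs, each consisting of the following two steps.
>
> 1. Repeat $m$ times. Set $w=(x,\eta)=(1-\alpha)\tilde w+\alpha v$. Draw $j\sim\tilde y$ and a uniform index $i$, and form
> $$\xi=(h_j'(x),0)+n\,(y_i(w)-\tilde y_i)\,(h_i'(x),-\bar G).$$
> Replace $v$ by the projection of $v-\tau\xi$ onto $\mathcal D$.
> 2. Let $\tilde x$ be the average of this epoch's $m$ points $x$. Recompute $\tilde w=(\tilde x,\eta(\tilde x))$ and $\tilde y$ with one pass.

Consider one inner step, which uses two queries. Condition on the past and put $y=y(w)$. Since $\sum_j\tilde y_j=1$, the mean $\bar\xi=\mathbb E\xi$ is a subgradient of $\mathcal L(\cdot,y)$ at $w$. Moreover,

$$\mathbb E\|\xi\|^2\le2\bar G^2+4n\bar G^2\|y-\tilde y\|^2.$$

Let $w_*$ minimize $\Phi$ on $\mathcal D$. Convexity of $\mathcal L(\cdot,y)$ and (9) give

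$$\Phi(w)=\mathcal L(w,y)\le(1-\alpha)\Big[\Phi(\tilde w)-\frac\lambda2\|y-\tilde y\|^2\Big]+\alpha\Phi(w_*)+\alpha\langle\bar\xi,v-w_*\rangle.$$

If $v'$ is the updated value of $v$, the projection inequality gives

$$\langle\bar\xi,v-w_*\rangle\le\frac{\|v-w_*\|^2-\mathbb E\|v'-w_*\|^2}{2\tau}+\tau\bar G^2+2\tau n\bar G^2\|y-\tilde y\|^2.$$

The parameters satisfy $\alpha\le\frac12$, $\alpha\tau\le\lambda/(8n\bar G^2)$ and $\tau\bar G^2\le\delta$. So when the two inequalities are combined, the coefficient of $\|y-\tilde y\|^2$ is non-positive.

Let $e_s$ be the expected error of the anchor after epoch $s$, and let $d_s=\mathbb E\|v-w_*\|^2$ at that time. Averaging over an epoch gives

$$e_s\le(1-\alpha)e_{s-1}+\frac{\alpha(d_{s-1}-d_s)}{2\tau m}+\alpha\delta.$$

Here we used convexity of $\Phi$ and the fact that re-optimizing $\eta$ cannot increase it. Summing over $s$ and dividing by $\alpha J=2$ yields

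$$\frac1J\sum_{s=1}^Je_s\le\frac{e_0}2+\frac{5D^2}{2\tau mJ}+\delta=\frac{e_0}2+\frac72\delta.$$

The initial error is at most $Q\delta$. Run Algorithm 2 a total of $\lceil\log_2Q\rceil$ times, restarting each time from the best anchor. The expected error is then at most $8\delta$. Each run uses $O(mJ)=O(nJ+Q^2)$ queries. ∎

In Algorithm 1, $\bar GD/\sqrt{\lambda\delta}=16G/\sqrt{\lambda\rho}$. The cheaper of Lemma 6 and Fact A therefore costs $\tilde O(nP+q^2)$ per stage. This proves Theorem 2 in case (Euc).

### B.4 The $\chi^2$ ball

As in [4], we search over a Lagrange multiplier. The version given here needs no bound on the loss values. For $\lambda\ge0$, let

$$F^\lambda(x)=\max_{y\in\mathcal Y}\Big\{\sum_iy_ih_i(x)-\frac\lambda2\big(\|y-\mathbf 1/n\|^2-\theta\big)\Big\},\qquad U(\lambda)=\min_{\mathcal Z}F^\lambda.$$

Slater's condition gives $F=\min_{\lambda\ge0}F^\lambda$. Joint convexity in $(x,\lambda)$ makes $U$ convex.

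Put $\lambda_0=\delta/\theta$. Since $F^{\lambda+\lambda_0}\le F^\lambda+\delta/2$, restricting to $\lambda\ge\lambda_0$ loses at most $\delta/2$. For such $\lambda$ we have $\bar GD/\sqrt{\lambda\delta}\le Q\sqrt\theta$. So the cheaper of Lemma 6 and Fact A uses $\tilde O(nP+q^2)$ queries and, with probability at least $1-Q^{-2}$, produces $x_\lambda$ with

$$U(\lambda)\le F^\lambda(x_\lambda)\le U(\lambda)+\delta.$$

One more pass evaluates $F^\lambda(x_\lambda)$. We call this procedure a *test* at $\lambda$.

A pass at $x_k$ determines the convex function $U_0(\lambda)=F^\lambda(x_k)$ for all $\lambda$. It tends to infinity with $\lambda$, and $U_0-\bar GD\le U\le U_0$. Hence

$$I=\Big\{\lambda\ge\lambda_0:\ U_0(\lambda)\le\min_{[\lambda_0,\infty)}U_0+\bar GD\Big\}$$

is a known compact interval. It contains a minimizer of $U$ over $[\lambda_0,\infty)$, and $U$ varies by at most $2\bar GD$ on it.

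Starting from $I$, perform $s=\lceil\log_{3/2}Q\rceil$ rounds. In each round, test the two trisection points and discard the outer third next to the one with the larger test value. Suppose all tests succeed. By convexity, $U$ on a discarded third is at least its value at the adjacent trisection point minus $\delta$. So the final interval $I'$ contains a point $t$ with $U(t)\le\min_IU+s\delta$.

Put $\omega=(2/3)^s\le1/Q$. The interval $(1-\omega)t+\omega I$ contains $t$ and has the same length as $I'$, so it contains an endpoint of $I'$. On this interval, convexity gives

$$U\le U(t)+2\omega\bar GD\le U(t)+2\delta.$$

Test both endpoints of $I'$ and return the point $x_\lambda$ with the smaller test value. Since $F\le F^\lambda$, its error is at most $(s+4)\delta$. Failed tests add $O(\delta)$ to the expected error. There are $O(\log Q)$ tests, so Theorem 2 follows in case (Ball).

### B.5 The KL penalty

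Here the optimal weights are $y_i(x)\propto e^{f_i(x)/\lambda}$. We sample them by rejection, as in [2].

Suppose a pass has been made at $c$, and $\|x-c\|\le\lambda/G$. Propose $i\sim y(c)$ and accept it with probability

$$\exp\big((f_i(x)-f_i(c))/\lambda-1\big)\in[e^{-2},1].$$

The accepted index has distribution $y(x)$. So $O(1)$ expected queries yield an unbiased subgradient $h_i'(x)$ of $F$, of norm at most $\bar G$. We distinguish three ranges of $\kappa$.

*The range $\kappa\ge q$.* Here $P=q^{2/3}$, and Fact A gives $\tilde O(nP+q^2)$ queries per stage.

*The range $1\le\kappa<q$.* Apply Fact B with $b=\lambda/G$, so that $D/b=\kappa$. To verify its hypothesis, make one pass at $c$ and restrict to the ball of radius $\min\{b,\bar G/\mu\}$ around $c$, which contains the minimizer. On this ball, the regularized objective is $\mu$-strongly convex and has stochastic subgradients of norm at most $2\bar G$. The method of [8] then reaches expected error $\omega$ in $O(1+\bar G^2/(\mu\omega))$ steps. Each stage therefore costs $\tilde O(n\kappa^{2/3}+q^2)=\tilde O(nP+q^2)$ queries.

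*The range $\kappa<1$.* Solve each subproblem by $O(Q^2)$ averaged projected stochastic subgradient steps, and keep the center $c$ from one stage to the next. Initially $c=x_0$. At the start of stage $k$, reset $c=x_k$ and make a new pass only if $\|x_k-c\|>\lambda/(2G)$.

Since $R=\kappa\lambda/(2G)$, all of $\mathcal X_k$ lies within $\lambda/G$ of $c$, so the sampler applies. Each stage moves by at most $R$, so consecutive resets are at least $1/\kappa$ stages apart. The total expected cost is

$$O(n+nK\kappa+KQ^2)=O(n+nSP+Sq^2).$$

This completes the proof of Theorem 2. ∎
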